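# Are Duels Necessary for Efficient Non-Parametric Bandit Exploration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-sampling duelling algorithms attain the Lai–Robbins bound without being told which exponential family the arms come from. We ask whether a re-sampling algorithm, in which each arm draws an index from its own history, can do the same. With three or more arms, the answer is no whenever the index is statistically consistent, even if there are only two candidate Gaussian families. Such an algorithm obeys the lower bound of a larger model in which the arms may come from different families. If the index estimates the mean, even logarithmic regret on all families is impossible. An index that estimates an exponential utility is optimal across families at one prescribed gap, and for almost every Gaussian best arm no consistent index is optimal at two gaps. Without consistency the answer is yes: we construct an index that is optimal for every exponential family, and that equals a greedy index at all but $n^{o(1)}$ of the first $n$ sample sizes.

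## 1 Introduction

In a $K$-armed bandit, a learner selects an arm $A_t$ at each step and receives a reward from its distribution $\nu_{A_t}$. Let $\mu_k$ be the mean of arm $k$, let arm 1 be optimal, and let $N_k(T)$ count the selections of arm $k$ in the first $T$ steps. The regret is
$$\mathcal R_T=\sum_k\Delta_k\,\mathbb E[N_k(T)],\qquad \Delta_k=\mu_1-\mu_k .$$
On a one-parameter exponential family, Lai and Robbins [2] showed that every uniformly efficient algorithm satisfies, for each sub-optimal arm,
$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ \ge\ \frac1{\mathrm{KL}(\nu_k,\nu_1)}.\tag{1}$$

Two kinds of algorithms have been proposed for exploring without a parametric model. *Re-sampling* algorithms let each arm draw a random index from its own history and select the largest index. Kveton et al. [3] call this General Randomized Exploration (GRE). It covers Thompson Sampling, GIRO [3], PHE [4], ReBoot [5] and Non-Parametric TS [6]. *Sub-sampling* algorithms, which start with BESA [7], hold duels between a challenger's history and part of a leader's history.

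Baudry, Kaufmann and Maillard [1] discuss both kinds as candidates for attaining (1) on several families at once, and they reach this goal with the duelling algorithm RB-SDA. With forced exploration, RB-SDA, SSMC [8] and LB-SDA [9] attain (1) on every exponential family. To our knowledge no GRE algorithm has such a guarantee. Is the duel needed, or has the right re-sampling scheme not yet been found?

Since duels attain (1), no lower bound that holds for all algorithms can answer this question. The Burnetas–Katehakis bound [10], the obstruction to logarithmic regret in [11] and the recent characterization of attainability in [12] concern models in which each arm's law varies freely. We require good performance only when all arms share a family.

The closest result is due to Gore and Kalyanakrishnan [13]. Using a third arm, they rule out optimal regret for indices that depend on an arm's own history and are recomputed only when that arm is selected. GRE indices are redrawn at every step. They escape that obstruction and can be optimal on a known family.

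We prove that a GRE algorithm with a consistent index cannot exploit the fact that the arms share a family (Theorem 3.1). Two constructions show that the consequences of this bound are sharp. A consistent index can be optimal across families at one gap (Theorem 3.2). An index that gives up consistency on a sparse set of sample sizes can be optimal everywhere (Theorem 3.3).

Section 2 defines the framework and the two new indices. Section 3 states the results, and Section 4 derives the lower bound from four lemmas. The remaining proofs are in the appendices.

## 2 Re-sampling Index Algorithms

A *family* is a set of laws $\nu_\theta(dy)=e^{\theta y-\psi(\theta)}\zeta(dy)$, where $\theta$ ranges over an open interval and $\zeta$ is not concentrated on one point. Its members are mutually absolutely continuous, and their means increase with $\theta$. Within a family, $\mathrm{kl}(x,y)$ denotes the divergence between the members with means $x$ and $y$.

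Let $\mathfrak M$ be a collection of families and $\mathcal D$ their union. An *instance* of $\mathfrak M$ consists of $K$ laws from **one** family in $\mathfrak M$. The successive rewards $Y_{k,1},Y_{k,2},\dots$ of arm $k$ form its *stream*. We write $Y_{k,1:n}$ for the first $n$ rewards and $\hat Y_{k,n}$ for their mean.

**GRE algorithms.** A GRE algorithm is given by a Markov kernel $p$ from finite reward sequences to $[-\infty,\infty]$. At step $t$, each arm $k$ independently draws an index from $p(Y_{k,1:N_k(t-1)})$. The arm with the largest index is selected, and ties are broken uniformly. Given the streams, the vector of counts is a Markov chain.

**Definition.** The algorithm is *consistent on $\mathfrak M$ with target $\phi:\mathcal D\to\mathbb R$* if:

1. on each family, $\phi(\nu_\theta)$ is continuous and strictly increasing in $\theta$;
2. for each $\nu\in\mathcal D$ and almost every i.i.d. stream from $\nu$, $p(Y_{1:n})$ converges weakly to the point mass at $\phi(\nu)$.

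The second condition is the usual almost sure consistency of a posterior or a bootstrap distribution. No rate is required. The algorithms listed above are designed to target the mean or an increasing affine function of it. We now define two indices of a different kind.

**The exponential-utility index.** Fix $\lambda>0$. For $n\ge1$ and $v>0$, put
$$W_n(v)=\int_0^1\prod_{s=1}^n\Big(1-w+w\,\frac{e^{-\lambda Y_s}}{v}\Big)\,dw .$$
This function of $v$ is continuous and decreases from $+\infty$ to $1/(n+1)$. The index is $-V$, where $V$ has distribution function $v\mapsto\min\{1,n^2/W_n(v)\}$. An arm with no rewards has index $+\infty$.

The mixture $W_n$ is Cover's universal portfolio [14], used for confidence sequences in [15]. Converting evidence into a sampling probability follows MED [16].

**The calling index.** The idea is that an arm plays, on its own history, a duel against every possible state of a challenger. It announces the duels it loses by lowering its index for a while.

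Define the *checkpoints* $n_i=i+\lfloor e^{\sqrt i}\rfloor$ for $i\ge1$. They satisfy $e^{\sqrt i}\le n_i\le2e^{\sqrt i}$. An arm is *parked* when its count is a checkpoint. It *opens batch $i$* when it is selected at count $n_i$.

For $1\le s\le j$, let $x_{j,s}=\tan(\pi(s/j-1/2))$, with $x_{j,j}=+\infty$. The pair $(j,s)$ has *address* $a=j(j-1)/2+s$, so that $j\le a\le j^2$. An arm parked at $n_j$ has the address of $(j,s)$, where $s$ is the smallest integer with $\hat Y_{n_j}\le x_{j,s}$.

In batch $i\ge i_0$, an arm *calls* the address of $(j,s)$ if $n_j\le i$ and at least one of the following holds:

- $n_j\le i^{1/4}$;
- one of the first $\lfloor n_i/n_j\rfloor$ consecutive disjoint blocks of length $n_j$ in its own stream has mean at most $x_{j,s}$.

These two conditions are modelled on the forced exploration and the block duel of Chan [8].

The counts $n_i+1,n_i+2,\dots$ are allotted to the called addresses in increasing order, with $i2^{a^2}$ counts for address $a$. A called address satisfies $a\le(\log i)^4$. The calls therefore use at most $2i\,2^{(\log i)^8}=n_i^{o(1)}$ counts, whereas $n_{i+1}-n_i\sim n_i/(2\sqrt i)$. We choose the absolute constant $i_0$ so that the calls end before $n_{i+1}$ for every $i\ge i_0$. Earlier batches make no calls.

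With $L(x)=-1/(1+x)$, the index of an arm with $n\ge1$ rewards is as follows.

| State of the arm | Index |
|---|---|
| Parked with address $a$ | $L(a)$ with probability $2^{-a^2}$ (a *bid*), otherwise $-1-e^{-\hat Y_n}$ |
| At a count allotted to a call of $a$ | $L(a-\frac12)$ |
| Any other count | $e^{\hat Y_n}$ |

An arm with no rewards has index $+\infty$. The rule uses only the arm's own rewards and does not depend on $t$, $T$ or $K$.

## 3 Regret Bounds for GRE Algorithms

Our lower bound compares an arm with the laws of all the families in $\mathfrak M$. Define
$$\mathcal K_\phi(\nu_k,\nu_1)=\inf\{\mathrm{KL}(\nu_k,Q):\ Q\in\mathcal D,\ \phi(Q)>\phi(\nu_1)\}.$$

**Theorem 3.1 (Lower bound for consistent indices).** Consider a GRE algorithm such that:

1. it is consistent on $\mathfrak M$ with target $\phi$;
2. its regret is $O(\log T)$ on every $K$-armed instance of $\mathfrak M$;
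3. either $K\ge3$, or $K=2$ and $\sum_n p(Y_{1:n})([-\infty,u])<\infty$ almost surely for every $\nu\in\mathcal D$ and $u<\phi(\nu)$.

Then, on every instance and for every sub-optimal arm $k$, with the convention $1/0=\infty$,
$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ \ge\ \frac1{\mathcal K_\phi(\nu_k,\nu_1)}.$$

When $\phi$ is the mean, this is the Burnetas–Katehakis bound of the product model $\mathcal D^K$. It holds although nothing is assumed about the regret when the arms come from different families.

**Corollary 3.1.1 (Indices that estimate the mean).** Assume the conditions of Theorem 3.1, and let $\phi$ be a strictly increasing function of the mean.

(a) If $\mathfrak M$ contains the Bernoulli and Poisson families, every sub-optimal Bernoulli arm satisfies $\liminf_T\mathbb E[N_k(T)]/\log T\ge1$.

(b) If $\mathfrak M$ contains the Gaussian families of all variances, then on an instance with variance $\sigma^2$,
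$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac{2}{\log(1+\Delta_k^2/\sigma^2)}.$$

(c) $\mathfrak M$ cannot contain all the families supported on at most three points.

In (a), the constant in (1) tends to zero as $\mu_1\to1$ with $\mu_k$ fixed. Such an index therefore misses the guarantee of RB-SDA by an unbounded factor.

The constant in (b) is attained by the Thompson Sampling algorithm of Honda and Takemura [17], which allows unequal variances. Knowing that the variances are equal is thus of no first-order use to such an index. Duels, in contrast, attain $2\sigma^2/\Delta_k^2$.

Within a family, many functionals rank the arms correctly, so one may try a target other than the mean. To measure the outcome, put
$$r_k=\mathrm{KL}(\nu_k,\nu_1)\,\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}.$$
Attaining (1) requires $r_k=1$.

**Corollary 3.1.2 (Arbitrary targets).** Assume the conditions of Theorem 3.1, with any target $\phi$.

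(a) If $\mathfrak M$ contains the Gaussian families with variances $\sigma^2<\sigma'^2$, the supremum of $r_k$ over their instances is at least $\sigma'^2/\sigma^2$.

(b) Suppose $\mathfrak M$ contains the Gaussian families of all variances. For Lebesgue-almost every $(\mu,\sigma)$, at most one value of $\Delta_k$ is compatible with $r_k=1$ among the instances whose best arm is $\mathcal N(\mu,\sigma^2)$.

Two Gaussian families are therefore enough to separate duels from every consistent index. The single gap that (b) leaves open can be attained, and in all the relevant families at once.

**Theorem 3.2 (Optimality at one gap).** Let $\mathfrak M$ consist of the families whose members all satisfy $z(\nu):=\mathbb E_\nu[e^{-\lambda Y}]<\infty$. The exponential-utility index is consistent on $\mathfrak M$ with target $-z$. For every $K\ge2$, its regret is logarithmic on every instance. Whenever $\theta_1-\theta_k=\lambda$,
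$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{\mathrm{KL}(\nu_k,\nu_1)}.$$

This collection contains all Gaussian families, for which the prescribed gap is $\Delta_k=\lambda\sigma^2$. It also contains all families with rewards bounded below. Changing the target therefore removes the obstruction in Corollary 3.1.1(c).

**Theorem 3.3 (Optimality without consistency).** Under the calling index, for every $K\ge2$, every instance of every family and every sub-optimal arm $k$,
$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{\mathrm{KL}(\nu_k,\nu_1)}.$$

The calling index equals $e^{\hat Y_n}$ outside a fixed set that contains $n^{o(1)}$ of the first $n$ integers. Consistency in Theorem 3.1 therefore cannot be weakened to consistency along a set of sample sizes of density one. The constant $i_0$ is very large, so Theorem 3.3 is an existence result and we do not propose the index for practical use.

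## 4 Proof of the Lower Bound

We assume the conditions of Theorem 3.1 throughout this section. For a level $u$ that will be clear from the context, write
$$q_{j,n}=p(Y_{j,1:n})([-\infty,u]).$$

The usual change of measure replaces $\nu_k$ by $Q$. Here that produces a bandit with arms from two families, about which nothing is assumed. We instead identify a property of the stream of arm $k$ alone that stops its exploration. We then show that the same property stops its exploration when *all* the arms come from the family of $Q$.

The difficulty is that in the second instance the other arms might give way to arm $k$ by drawing low indices. The following lemmas, proved in Appendix A, control this effect.

**Lemma 4.1.** On every instance, every arm is almost surely selected infinitely often.

In the next three lemmas, $R\in\mathcal D$ and $u<\phi(R)$.

**Lemma 4.2.** If stream $j$ has law $R$ and $S_j(T)=\sum_{n\le T}q_{j,n}$, then $S_j(T)/\log T$ is bounded in probability.

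Now fix $k$ and give the other $K-1$ streams the law $R$. Run the algorithm on these $K-1$ arms alone, starting from counts $m=(m_j)_{j\ne k}$. Let $\rho_T(m)$ be the probability, given the streams, that the largest index exceeds $u$ at each of the first $T$ steps. Put
$$\underline\rho_T(m)=\min\{\rho_T(m'):m_j\le m'_j\le T\text{ for all }j\ne k\},$$
$$G_m=\{q_{j,n}<1\text{ for all }j\ne k\text{ and }n\ge m_j\}.$$

**Lemma 4.3.** For every $m$ and $\varepsilon>0$, $\ \mathbb P\big(G_m\cap\{\underline\rho_T(m)<T^{-\varepsilon}\}\big)\to0$.

This lemma is where a third arm matters. The leader may draw a low index of order $\log T$ times, but another arm then takes almost all of these opportunities.

**Lemma 4.4.** If stream $j$ has law $R$, then almost surely $q_{j,n}<1$ for all $n\ge0$. In particular, $\mathbb P(G_0)=1$.

**Proof of Theorem 3.1.** Fix $Q\in\mathcal D$ with $\phi(Q)>\phi(\nu_1)$ and $\kappa=\mathrm{KL}(\nu_k,Q)<\infty$. Fix $c>0$ with $c\kappa<1$. It suffices to show that $\mathbb P(N_k(T)\le c\log T)\to0$.

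By continuity of $\phi$, a family containing $Q$ also contains a law $R$ with a smaller mean and with $\phi(R)>\phi(\nu_1)$. Choose $u\in(\phi(\nu_1),\phi(R))$ and put $\eta_T=(\log T)^2/T$. Let $H_T$ be the set of streams $y$ such that
$$p(y_{1:n})((u,\infty])\le\eta_T\quad\text{for some }n\le c\log T.$$

*Step 1: on the original instance, $\mathbb P(N_k(T)\le c\log T,\ Y_k\notin H_T)\to0$.*

All arms have targets below $u$. By Lemma 4.1 and consistency, there is an almost surely finite time $\tau$ such that $\prod_{j\ne k}q_{j,N_j(t-1)}\ge\frac12$ for all $t>\tau$. The sum
$$\sum_{t\le T}\mathbb P(A_t=k\mid\text{past})\,\mathbf 1\{N_k(t-1)\le c\log T\}$$
has expectation at most $c\log T+1$. It is at least $T\eta_T/4=(\log T)^2/4$ on the event
$$\{N_k(T)\le c\log T,\ Y_k\notin H_T,\ \tau\le T/2\}.$$
Markov's inequality gives the claim.

*Step 2: for every $\varepsilon>0$ and all large $T$, $\ Q^{\otimes\mathbb N}(H_T)\le T^{-1+2\varepsilon}$.*

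Consider the instance in which arm $k$ has law $Q$ and all other arms have law $R$. Put $T'=\lfloor1/(2\eta_T)\rfloor$. Condition on the streams, and suppose that $Y_k\in H_T$, as witnessed by a prefix of length $n$.

If arm $k$ reaches count $n$ by time $T'$, the other counts are at most $T$ at that moment. Consider the event that, in each of the next $T'$ steps, its index is at most $u$ and some other index exceeds $u$. This event has conditional probability at least
$$(1-\eta_T)^{T'}\underline\rho_T(0)\ge\tfrac12\underline\rho_T(0),$$
and it implies $N_k(T')\le n$. If arm $k$ does not reach count $n$ by time $T'$, the same inequality holds trivially.

The streams are independent, so Lemmas 4.3 and 4.4 give, for large $T$,
$$\mathbb P(N_k(T')\le c\log T)\ \ge\ \tfrac14\,T^{-\varepsilon}\,Q^{\otimes\mathbb N}(H_T).$$
Arm $k$ is the only optimal arm of this instance. By logarithmic regret and Markov's inequality, the left side is $O((\log T)^3/T)$. The claim follows.

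*Step 3: change of measure on one stream.*

Choose $\kappa'>\kappa$ and $\varepsilon>0$ with $c\kappa'+2\varepsilon<1$. The set $H_T$ depends only on the first $n=\lfloor c\log T\rfloor$ rewards. Hence
$$\nu_k^{\otimes\mathbb N}(H_T)\le\nu_k^{\otimes\mathbb N}\Big(\sum_{s\le n}\log\frac{d\nu_k}{dQ}(Y_s)>\kappa'n\Big)+T^{c\kappa'}Q^{\otimes\mathbb N}(H_T).$$
The first term tends to zero by the law of large numbers, and the second by Step 2. Together with Step 1, this proves the theorem. ∎

## 5 Conclusion

Duels have a provable advantage over consistent re-sampling. They use what the leader's history reveals about the common family, and a consistent index cannot. A GRE algorithm can recover this advantage by using occasional inconsistent index values to carry the outcome of a duel.

Our lower bound has two limits. For two arms it needs the summability condition in Theorem 3.1. It also does not cover indices that depend on the current time, such as UCB.

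## References

[1] D. Baudry, E. Kaufmann, O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. NeurIPS, 2020.

[2] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.

[3] B. Kveton, C. Szepesvári, S. Vaswani, Z. Wen, M. Ghavamzadeh, T. Lattimore. Garbage in, reward out: bootstrapping exploration in multi-armed bandits. ICML, 2019.

[4] B. Kveton, C. Szepesvári, M. Ghavamzadeh, C. Boutilier. Perturbed-history exploration in stochastic multi-armed bandits. IJCAI, 2019.

[5] C.-H. Wang, Y. Yu, B. Hao, G. Cheng. Residual bootstrap exploration for bandit algorithms. Preprint, 2020.

[6] C. Riou, J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. ALT, 2020.

[7] A. Baransi, O.-A. Maillard, S. Mannor. Sub-sampling for multi-armed bandits. ECML-PKDD, 2014.

[8] H. P. Chan. The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.* 48, 2020.

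[9] D. Baudry, Y. Russac, O. Cappé. On limited-memory subsampling strategies for bandits. ICML, 2021.

[10] A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17, 1996.

[11] K. Ashutosh, J. Nair, A. Kagrecha, K. Jagannathan. Bandit algorithms: letting go of logarithmic regret for statistical robustness. AISTATS, 2021.

[12] A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

[13] A. Gore, S. Kalyanakrishnan. Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

[14] T. Cover. Universal portfolios. *Math. Finance* 1, 1991.

[15] F. Orabona, K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory* 70, 2024.

[16] J. Honda, A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Mach. Learn.* 85, 2011.

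[17] J. Honda, A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. AISTATS, 2014.

[18] S. Agrawal, N. Goyal. Further optimal regret bounds for Thompson sampling. AISTATS, 2013.

## Appendix A. Low Indices: Proofs of Lemmas 4.1–4.4

We use the following observation twice. Suppose that the probability of an event, given the streams, depends on stream $k$ only through its first $n$ terms. If the event has positive probability, it still does when $\nu_k$ is replaced by another member of its family, because the two laws of $Y_{k,1:n}$ are equivalent.

**Proof of Lemma 4.1.** Otherwise $\{\sup_tN_k(t)\le n\}$ has positive probability for some $k$ and $n$. The parameter interval is open, so we can replace $\nu_k$ by a member of the family that makes $k$ the only optimal arm. By the observation, the regret on the new instance is linear, a contradiction. ∎

**Proof of Lemma 4.2.** Choose $R_-$ in the family of $R$, with a smaller mean and with $\phi(R_-)>u$. Run the algorithm on $(R,R_-,\dots,R_-)$. Given the past, an arm other than 1 is selected at step $t$ with probability at least
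$$d_t=q_{1,N_1(t-1)}\,(1-q_{2,N_2(t-1)}).$$
Logarithmic regret therefore gives $\mathbb E\sum_{t\le2T}d_t=O(\log T)$.

By Lemma 4.1 and consistency, $q_{2,N_2(t-1)}\le\frac12$ after an almost surely finite time $\tau$. The event $\{N_1(2T)>T\}$ has probability tending to one. On this event each $n\le T$ equals $N_1(t-1)$ for some $t\le2T$, and so
$$S_1(T)\le\tau+2\sum_{t\le2T}d_t.$$
Markov's inequality completes the proof. ∎

**Proof of Lemma 4.3.** Fix streams in $G_m$ for which $q_{j,n}\to0$ for all $j\ne k$. By consistency, this excludes only a null set. Fix $\delta\in(0,\frac12]$ and choose $n_\delta$ such that $q_{j,n}\le\delta$ for all $j\ne k$ and $n\ge n_\delta$.

Start from any $m'$ with $m_j\le m_j'\le T$. At step $t$, write $x_j$ for the current counts and $q_j=q_{j,x_j}$. All $K-1$ indices are at most $u$ with probability $\pi_t=\prod_{j\ne k}q_j<1$.

Let $\tilde{\mathbb P}$ be the law of the chain in which each step is conditioned on the largest index exceeding $u$. Jensen's inequality and the bound $\log(1-\pi)\ge-\pi/(1-\pi)$ give
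$$\rho_T(m')=\tilde{\mathbb E}\prod_{t\le T}(1-\pi_t)\ \ge\ \exp\Big(-\tilde{\mathbb E}\sum_{t\le T}\frac{\pi_t}{1-\pi_t}\Big).$$

Arm $j$ is selected whenever its index is the only one above $u$. Hence
$$\frac{\pi_t}{1-\pi_t}\le\frac{q_j}{1-q_j}\,\tilde{\mathbb P}(A_t=j\mid\text{past}).$$
Each arm is selected at most once from each count. The steps at which some $x_j<n_\delta$ therefore contribute at most
$$C_\delta=\sum_{j\ne k}\ \sum_{m_j\le n<n_\delta}\frac{q_{j,n}}{1-q_{j,n}}<\infty$$
to the expectation. At every other step, $\pi_t\le\frac12$ and $\pi_t\le\delta^{K-2}q_{A_t}$. Summing along the path of the chain, we obtain
$$-\log\underline\rho_T(m)\le C_\delta+2\delta^{K-2}\sum_{j\ne k}S_j(2T).$$

The variable $C_\delta$ does not depend on $T$. For $K\ge3$, divide by $\log T$, apply Lemma 4.2 and let $\delta\to0$. For $K=2$, the right side is almost surely bounded in $T$ by assumption. ∎

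**Proof of Lemma 4.4.** Call a count $n$ *dead* for arm $j$ if $q_{j,n}=1$. Run the algorithm on $(R,\dots,R)$. Almost surely each arm has finitely many dead counts, by consistency, and passes through all of them, by Lemma 4.1.

If the lemma fails, then with positive probability there is a last time $t\ge0$ at which some arm is at a dead count. Only one arm is selected at step $t+1$. So exactly one arm is at a dead count at time $t$, and the others have no dead count ahead of them. There are thus deterministic $t$, $k$ and $(m_j)_{j\le K}$ for which
$$E=\{N_j(t)=m_j\text{ for all }j\}\cap\{q_{k,m_k}=1\}\cap G_m$$
has positive probability.

Replace the law of arm $k$ by a member of the family with a larger mean. By the observation above, $E$ still has positive probability. On $E$, the index of arm $k$ is at most $u$ until that arm is selected again. Given the streams and the first $t$ steps, it is therefore not selected in the next $T$ steps with probability at least $\rho_T(m)$.

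By Lemma 4.3 with $\varepsilon=\frac12$, the regret at time $t+T$ is at least a positive constant times $\sqrt T$. This contradicts logarithmic regret. ∎

## Appendix B. Particular Collections: Proofs of the Corollaries

**Proof of Corollary 3.1.1.** (a) The Poisson law $Q$ with mean 1 gives mass $e^{-1}$ to each of 0 and 1. Hence $\mathrm{KL}(\nu_k,Q)\le1$ for every Bernoulli law $\nu_k$, and the mean of $Q$ exceeds $\mu_1$.

(b) Take $Q=\mathcal N(x,\sigma^2+\Delta_k^2)$ and let $x\downarrow\mu_1$. The divergence tends to $\frac12\log(1+\Delta_k^2/\sigma^2)$.

(c) Take a Bernoulli instance and $Q=(1-\eta)\nu_k+\eta\,\delta_{1/\eta}$. This law belongs to a family on three points, and its mean exceeds 1. Also $\mathrm{KL}(\nu_k,Q)=-\log(1-\eta)\to0$ as $\eta\to0$. Thus $\mathcal K_\phi=0$, which contradicts logarithmic regret. ∎

**Proof of Corollary 3.1.2.** For a Gaussian instance and a Gaussian $Q\in\mathcal D$, Theorem 3.1 gives
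$$\phi(Q)\ge\phi(\nu_1)\quad\Longrightarrow\quad r_k\ge\frac{\mathrm{KL}(\nu_k,\nu_1)}{\mathrm{KL}(\nu_k,Q)}.\tag{2}$$
The case $\phi(Q)=\phi(\nu_1)$ follows by raising the mean of $Q$ slightly and passing to the limit.

(a) Suppose first that $\phi(\mathcal N(\mu',\sigma'^2))\ge\phi(\mathcal N(\mu,\sigma^2))$ for some $\mu,\mu'$. Take $\nu_1=\mathcal N(\mu,\sigma^2)$, let the other arms be $\mathcal N(x,\sigma^2)$, and let $Q=\mathcal N(\mu',\sigma'^2)$. As $x\to-\infty$, the ratio in (2) tends to $\sigma'^2/\sigma^2$.

Otherwise, (2) applies for every $\mu'>0$ to $\nu_1=\mathcal N(\mu',\sigma'^2)$, with the other arms $\mathcal N(0,\sigma'^2)$ and $Q=\mathcal N(0,\sigma^2)$. The ratio then tends to infinity with $\mu'$.

(b) Identify $x=(\mu,\sigma)$ with $\mathcal N(\mu,\sigma^2)$. Suppose that $r_k=1$ on an instance with best arm $x$ and $\Delta_k=d\sigma$. Put
$$f_d(y)=\mathrm{KL}\big(\mathcal N(\mu-d\sigma,\sigma^2),\,y\big).$$
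By (2), $f_d(y)<f_d(x)$ implies $\phi(y)<\phi(x)$. Direct differentiation gives $\nabla f_d(x)=\frac d\sigma(1,-d)$.

Suppose this happens for two values $d_1<d_2$. Choose rationals $d_1<a<b<d_2$ and consider the double cone
$$\Gamma=\{(cs,s):c\in[a,b],\ s\in\mathbb R\}.$$
For $v=(cs,s)$ we have $\nabla f_d(x)\cdot v=\frac d\sigma(c-d)s$. Take $d=d_2$ if $s>0$ and $d=d_1$ if $s<0$. The scalar product is then at most a fixed negative multiple of $|v|$. Hence, for some integer $n>1/\sigma$,
$$\phi(x+v)<\phi(x)\qquad\text{for all }v\in\Gamma\text{ with }0<|v|\le1/n.$$

Let $S_{a,b,n}$ be the set of points $x$ with this property. Since $\Gamma=-\Gamma$, two distinct points of $S_{a,b,n}$ within distance $1/n$ cannot differ by an element of $\Gamma$. Choose linear coordinates in which $\Gamma=\{|v_2|\le|v_1|\}$. Each part of $S_{a,b,n}$ of diameter at most $1/n$ then lies on a Lipschitz graph, so it is Lebesgue-null. A countable union over $a$, $b$ and $n$ completes the proof. ∎

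## Appendix C. The Exponential-Utility Index: Proof of Theorem 3.2

On each family, $z(\nu_\theta)=e^{\psi(\theta-\lambda)-\psi(\theta)}$ is continuous. It is strictly decreasing because $\psi$ is strictly convex.

**Growth of $W_n$.** Fix $\nu$ and $v$, and put $X_s=e^{-\lambda Y_s}/v$. If $v=z(\nu)$, then $\mathbb E[W_n(v)]=1$.

If $v<z(\nu)$, let $\gamma(w)=\mathbb E\log(1-w+wX_1)$. This function is concave on $[0,1)$, vanishes at 0, and has slope $\mathbb E[X_1]-1>0$ there. Hence $\gamma^*=\sup_w\gamma(w)>0$.

For $0<\gamma_0<\gamma^*$, choose a closed interval $B\subset(0,1)$ of positive length on which $\gamma>\gamma_0$. Jensen's inequality gives
$$\log W_n(v)\ge\log|B|+\sum_{s\le n}\frac1{|B|}\int_B\log(1-w+wX_s)\,dw.$$
The summands are i.i.d., bounded below, and have mean greater than $\gamma_0$. Chernoff's bound therefore yields
$$\sum_n\mathbb P\big(W_n(v)<n^2e^{n\gamma_0}\big)<\infty.\tag{3}$$

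**Consistency.** For $v<z(\nu)$, (3) and the Borel–Cantelli lemma give $n^2/W_n(v)\to0$ almost surely. For $v=z(\nu)$, Markov's inequality gives $\mathbb P(W_n(v)>n^2)\le n^{-2}$. So almost surely the law of $V$ is eventually supported on $(0,z(\nu)]$. It thus converges to the point mass at $z(\nu)$.

**Regret.** Take $v=z(\nu_1)$. Let $g_{j,n}$ be the probability, given $Y_{j,1:n}$, that the index of arm $j$ exceeds $-v$. We use the decomposition of [18] and [3]:
$$\mathbb E[N_k(T)]\le\sum_n\mathbb E\Big[\frac1{g_{1,n}}-1\Big]+1+\sum_n\mathbb P\Big(g_{k,n}>\frac1T\Big).$$

For completeness, here is the argument. If arm $k$ is selected with index at most $-v$, then all indices are at most $-v$. Given the past, that event has probability at most $(1/g_{1,N_1(t-1)}-1)\,\mathbb P(A_t=1\mid\text{past})$, which gives the first sum. Selections with index above $-v$ from counts with $g_{k,n}\le1/T$ number at most one in expectation. Every other count contributes at most one selection.

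Since $g_{1,0}=1$ and $1/g_{1,n}-1\le W_n(v)/n^2$, the first sum is at most $\pi^2/6$. Since $v<z(\nu_k)$, (3) applies to arm $k$ and bounds the last sum by $\log T/\gamma_0+O(1)$. The regret is therefore logarithmic.

If $\theta_1-\theta_k=\lambda$, then $e^{-\lambda y}/v=\frac{d\nu_k}{d\nu_1}(y)$. In that case $\gamma(w)\ge\log w+\mathrm{KL}(\nu_k,\nu_1)$, so $\gamma^*\ge\mathrm{KL}(\nu_k,\nu_1)$. Letting $\gamma_0\uparrow\gamma^*$ completes the proof. ∎

## Appendix D. The Calling Index: Proof of Theorem 3.3

Fix a sub-optimal arm $k$, a number $\varepsilon\in(0,1)$, and levels $\mu_k<\xi<\xi'<\mu_1$. Put
$$n^*=\frac{(1+\varepsilon)\log T}{\mathrm{kl}(\xi',\mu_1)}.$$
Throughout, $T$ is large. The positive constants $c$ and $C$ may depend on the instance and on these choices, but not on $T$ or on the batch.

### D.1 The balance function

Let $\alpha_k(M,n)$ be the probability that $\hat Y_{1,n}$ is strictly smaller than the means of $M$ disjoint blocks of length $n$ from arm $k$. This is the balance function of [7, 1]. A likelihood-ratio argument as in [8, 1] gives
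$$\alpha_k(M,n)\le\frac{e^{-cn}}{M+1}+e^{-cnM}.\tag{4}$$

Indeed, choose $\omega\in(\mu_k,\mu_1)$ with $\mathrm{kl}(\omega,\mu_1)>\mathrm{kl}(\omega,\mu_k)$. On samples with mean at most $\omega$,
$$\frac{d\nu_1^{\otimes n}}{d\nu_k^{\otimes n}}\le e^{-n(\mathrm{kl}(\omega,\mu_1)-\mathrm{kl}(\omega,\mu_k))}.$$
A given one of $M+1$ i.i.d. block means is strictly the smallest with probability at most $1/(M+1)$. The case $\hat Y_{1,n}\le\omega$ thus contributes the first term of (4). In the other case all $M$ block means exceed $\omega$, which has probability at most $e^{-nM\,\mathrm{kl}(\omega,\mu_k)}$.

### D.2 Regret decomposition

Call a checkpoint $n_j$ *bad* if $\hat Y_{1,n_j}\le\xi$, and let $J$ be the number of bad checkpoints. Chernoff's bound gives $\mathbb P(J\ge j)\le Ce^{-cn_j}$, so all exponential moments of $J$ are finite.

Call $i$ *exceptional* if arm $k$ opens batch $i$ by time $T$ and one of the following holds:

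- **(E1)** $\hat Y_{k,n_i}>\xi$.
- **(E2)** $\hat Y_{k,n_i}\le\xi$, and the batch is opened by a bid.
- **(E3)** Arm $k$ reaches count $n_{i+1}$, and arm 1 stays parked at one bad checkpoint from the opening of the batch until then.

Let $I$ be the largest exceptional index, with $I=1$ if there is none.

Suppose arm $k$ opens a batch $i>I$ by time $T$. It does so without a bid, so its index is below $-1$. All other arms are then parked and not bidding, and their empirical means are at most $\hat Y_{k,n_i}\le\xi$. In particular, arm 1 is at a bad checkpoint. Since (E3) fails, this checkpoint is different for each such batch. Hence
$$N_k(T)\le n_{I+J+1}.$$

For integers $a,b\ge1$ we have
$$n_{a+b}\le(1+\varepsilon)n_a+Ce^{Cb}.$$
Indeed, if $b\le\sqrt a\log(1+\varepsilon)$ then $e^{\sqrt{a+b}}\le(1+\varepsilon)e^{\sqrt a}$, and otherwise $\sqrt{a+b}\le Cb$. Consequently
$$\mathbb E[N_k(T)]\le(1+\varepsilon)\,\mathbb E[n_I]+C.\tag{5}$$

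Call a sequence of events $(B_i)$ *negligible* if $\sum_{i:\,n_i>n^*}n_i\,\mathbb P(B_i)\le C$. Chernoff's bound shows that (E1) is negligible. We treat the other two cases in turn, always with $n_i>n^*$.

### D.3 Batches opened by a bid

Suppose (E2) holds, and let $a\ge i$ be the address of arm $k$ at $n_i$. The grid becomes arbitrarily fine near $\xi$, so the threshold $x_{i,s}$ of this address is at most $\xi'$.

Every batch opened by time $T$ has index at most $(\log T)^2$. The first calling condition therefore concerns only checkpoints of size at most $\sqrt{\log T}<n^*$, and it does not apply to $a$. We distinguish three cases, according to who calls $a$ in a batch opened by time $T$.

*An optimal arm calls $a$.* One of at most $T$ fixed blocks of length $n_i$ in its stream then has mean at most $\xi'$. This has probability at most $KTe^{-n_i\mathrm{kl}(\xi',\mu_1)}$, which is negligible by the choice of $n^*$.

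*A sub-optimal arm $l\ne k$ calls $a$.* If it does so in batch $i'$, then
$$n_i\le i'\le(\log N_l(T))^2\le C\sqrt{N_l(T)}.\tag{6}$$

*No other arm calls $a$.* Call a step an *opportunity* if arm $k$ has count $n_i$ and all other indices are at most $L(a)$. The successful bid occurs at an opportunity. At each earlier opportunity another arm is selected, and that arm is either parked or calling an address below $a$. The number of such selections by time $T$ is at most
$$M=K(\log T)^2\Big(1+(\log T)^2\sum_{a'<a}2^{a'^2}\Big).$$

Whether a step is an opportunity does not depend on the index that arm $k$ draws at that step. Given the streams, this case therefore has probability at most
$$(M+1)2^{-a^2}\le C(\log T)^4\,4^{-a}\le Cn_i^4\,4^{-i}.$$
This is negligible because $n_i\le2e^{\sqrt i}$.

### D.4 Batches during which the optimal arm stays parked

Suppose (E3) holds, with arm 1 at the bad checkpoint $n_j$ and with address $a$. Since $T$ is large, $i\ge i_0$. There are again three cases.

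*The checkpoint satisfies $n_j>i$.* Such a bad checkpoint exists with probability at most $Ce^{-ci}$, which is negligible.

*We have $n_j\le i$, and arm $k$ does not call $a$ in batch $i$.* Then $n_j>i^{1/4}$, and $\hat Y_{1,n_j}$ is strictly smaller than $\lfloor n_i/n_j\rfloor$ disjoint block means of arm $k$. By (4) and a union bound over at most $i$ values of $j$, the probability of this case multiplied by $n_i$ is at most
$$i^2e^{-ci^{1/4}}+i\,n_i\,e^{-cn_i/2}.$$
This is summable in $i$.

*We have $n_j\le i$, and arm $k$ calls $a$ in batch $i$.* Fix $j$ and condition on the streams. Consider the steps at which arm 1 has count $n_j$, arm $k$ is making this call, and all arms other than 1 have indices below $L(a)$. Whether a step is of this kind does not depend on the index drawn by arm 1 at that step. A bid at such a step makes arm 1 the selected arm.

Under (E3), each selection of arm $k$ during the call is a step of this kind. So there are at least $i2^{a^2}$ such steps, and arm 1 bids at none of them. This has probability at most
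$$(1-2^{-a^2})^{i2^{a^2}}\le e^{-i}.$$
A union bound over $j$ gives $ie^{-i}$, which is negligible.

### D.5 Conclusion of the proof

Every way in which an index with $n_i>n^*$ can be exceptional is negligible, except the one bounded in (6). Hence
$$\mathbb E[n_I]\le n^*+C+C\sum_{l:\,\Delta_l>0}\mathbb E\sqrt{N_l(T)}.$$
Put $\Sigma_T=\sum_{l:\Delta_l>0}\mathbb E[N_l(T)]$. By (5) and Jensen's inequality,
$$\mathbb E[N_k(T)]\le\frac{(1+\varepsilon)^2\log T}{\mathrm{kl}(\xi',\mu_1)}+C+C\sqrt{\Sigma_T}.$$
Summing over the sub-optimal arms gives $\Sigma_T\le C\log T+C\sqrt{\Sigma_T}$, so $\Sigma_T=O(\log T)$. The last term in the display is therefore $o(\log T)$. Letting $\varepsilon\to0$ and $\xi'\downarrow\mu_k$ proves the theorem. ∎
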